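# The Computational Bound of Learning-based Group Testing and Histogram Query with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A user who reads $n$ binary labels from a database through pooled queries pays for each query, so structure in the labels should be turned into savings. Sparsity is the classical example. The manuscript [1] proposes a more flexible structure: each item carries side information $x_i$, and $y_i=h^*(x_i)$ for some $h^*$ in a class $\mathcal H$ of VC dimension $d$. Its adaptive scheme alternates between empirical risk minimization (ERM) and sparse recovery of the learner's mistakes. Its non-adaptive scheme asks $O(d)$ histogram queries and then searches through $\mathcal H$.

However, this search takes exponential time, and [1] ends with the *computational* bound undetermined. The $O(d\log n)$ group tests that Kontonis, Ma and Tzamos [2] later obtained for general classes also require an inefficient algorithm. We determine the computational bound when the labels are realizable and the class is accessed through an ERM oracle.

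Let $\lambda=\log(n/d)$ and $\log n\le d\le n/\log n$. The optimal numbers of queries, in the worst case over classes, are as follows. The last two rows allow polynomially many oracle calls.

| Access to $\mathcal H$ | Histogram queries | Binary queries |
|---|---|---|
| Unlimited; adaptive or not | $\Theta(d\lambda/\log d)$ | $\Theta(d\lambda)$ |
| Consistency oracle; adaptive or not | $\Theta(d\lambda^2/\log d)$ | $\Theta(d\lambda^2)$ |
| Weighted ERM oracle; constant number of rounds | $\Theta(d\lambda^2/\log n)$ | $\Theta(d\lambda^2)$ |

For $d=n^\theta$ with fixed $0<\theta<1$, the information-theoretic bound is thus $\Theta(d)$ histogram queries, and the computational bound is $\Theta(d\log n)$. A single non-adaptive design, independent of the class and the side information, attains the latter. With a consistency oracle, adaptivity saves at most a constant factor, and reaching the information-theoretic bound takes $(n/d)^{\Omega(d)}$ calls. Our design also shows, without oracles, that polynomial-time recovery from few histogram queries is equivalent to polynomial-time PAC learning.

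The closest earlier lower bound is Wu's bound on mistakes in transductive online learning with an ERM oracle [3]. It hides part of a class behind the true labels, using comparison hypotheses that meet every large halfspace. Our hard classes use the same two ideas. Here, however, the algorithm chooses which functions of the labels it observes, and the main work is to show that it must pay again at every scale.

Our design combines the learn-then-correct idea of [1] with the nested subsampling used in $\ell_0$-sampling, where a similar $\log^2$ factor is known to be necessary for one-way communication [4].

## 2 Main Results

We restrict $\mathcal H$ to $x_1,\dots,x_n$, so that $y\in\mathcal H\subseteq\{0,1\}^n$. There are three kinds of query.

- A *histogram query* returns $\sum_{i\in S}y_i$ for a chosen pool $S$.
- A *binary query* returns $f(y)$ for any Boolean function $f$ specified by the algorithm.
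- A *group test* is the binary query asking whether a pool contains a chosen label, 0 or 1, as in Algorithm 1 of [1].

A *round* is a batch of queries chosen together. The algorithm knows $n$ and $d$. It sees $\mathcal H$ only through one of the following oracles, which it may call before, between and after rounds.

- A *consistency oracle* (realizable ERM) receives a partial labeling. It returns a consistent $h\in\mathcal H$ or reports that there is none.
- A *weighted ERM oracle* (agnostic ERM) receives $w\in\mathbb R^n$ and returns an $h\in\mathcal H$ maximizing $\langle w,h\rangle$. With $w\in\{0,\pm1\}^n$, it simulates a consistency oracle.

The algorithm must output $y$ with probability at least $2/3$, for every class of VC dimension at most $d$, every $y\in\mathcal H$ and every valid deterministic oracle. By truncation, we assume that it obeys its budgets even on invalid inputs. The converse bounds place no limit on its other computation.

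Logarithms are to base 2. Until Section 2.4, $n$ is large and $\log n\le d\le n/\log n$. In particular, $\lambda\le d$ and $\lambda\to\infty$.

We begin with the benchmark, which follows from the usual random pooling argument.

**Proposition 1 (Information-theoretic Bound)** *With unlimited oracle calls, the query complexity is $\Theta(d\lambda/\log d)$ for histogram queries and $\Theta(d\lambda)$ for binary queries, with or without adaptivity.*

**Proof.** The vectors with exactly $d$ ones form a class of VC dimension at most $d$ and size at least $2^{d\lambda}$. A histogram query on this class has at most $d+1$ possible answers. Counting transcripts gives both lower bounds.

For the upper bounds, list $\mathcal H$ using the oracle. Sauer's lemma gives $|\mathcal H|\le(en/d)^d$, so $O(d\lambda)$ random parities identify $y$. A hypothesis at distance $u$ from $y$ has the same count on a uniformly random pool with probability at most $\binom{u}{\lfloor u/2\rfloor}2^{-u}\le(u+1)^{-1/2}$. After $m$ pools, the expected number of surviving wrong hypotheses is at most

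$$\sum_{u=1}^d (en/u)^u(u+1)^{-m/2}+(en/d)^d(d+1)^{-m/2}.$$

For $u\le d$,

$$\frac{u\log(en/u)}{\log(u+1)}\le \frac ud\Big(1+\log\frac du\Big)^2\,\frac{d\log(en/d)}{\log(d+1)}=O\Big(\frac{d\lambda}{\log d}\Big).$$

Hence some $m=O(d\lambda/\log d)$ makes the expectation at most $\sum_{u\ge1}e^{-2u}+e^{-2d}<1/3$. ■

In particular, the $O(d)$ bound stated in Theorem 8 of [1] requires $d\ge n^{\Omega(1)}$.

Both converse bounds draw $y$ from the product measure $\mu$ in which each label is 1 with probability

$$p=2^{-\lambda/4}.$$

Both build the class as a union of *layers*, and use the following observation.

**Lemma 2** *A union of at most $d$ classes, each of VC dimension at most $d/10$, has VC dimension less than $d$.*

**Proof.** By Sauer's lemma, it has at most $d\sum_{i\le d/10}\binom di\le d\,2^{0.47d}<2^d$ patterns on any $d$ points. ■

### 2.1 Learning-based Adaptive Query

First, we consider the consistency oracle. In our hard class, each layer conceals the later ones until the algorithm has located $\Omega(d)$ new positive items.

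**Theorem 3 (Converse Bound with a Consistency Oracle)** *Suppose an adaptive algorithm makes at most $T\ge1$ consistency calls, and put $a=1+(\log T)/d$. It needs*

$$\Omega\Big(\frac{d\lambda^2}{a\log d}\Big)\ \text{ histogram queries,}\qquad\text{or}\qquad \Omega\Big(\frac{d\lambda^2}{a}\Big)\ \text{ binary queries.}$$

**Proof.** We may assume that the algorithm's last call submits its output, since adding this call changes $a$ by at most a factor of 2. Let $b=\lceil100a\rceil$. If $b>\lambda/2$, the claim follows from Proposition 1. Otherwise set

$$L=\lfloor\lambda/(2b)\rfloor\ge\lambda/(4b),\qquad D=2\lfloor d/20\rfloor\in[d/11,\ d/10].$$

*The instance.* Draw $y\sim\mu$. Let $U_0=[n]$, and for $i<L$ form $U_{i+1}$ by keeping each element of $U_i$ independently with probability $2^{-b}$. Put $V_i=U_i\setminus U_{i+1}$. The layers are

$$\mathcal H_i=\{h:\ h=y\text{ outside }U_i,\text{ and $h$ has at most $D$ ones in }U_i\}\qquad(0\le i<L)$$

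and $\mathcal H_L=\{y\}$. By Lemma 2, their union $\mathcal H$ has VC dimension less than $d$.

The oracle takes the lowest layer containing a consistent hypothesis and returns the lexicographically first one in it. Let $\mathcal O_i$ be the same rule restricted to layers $0,\dots,i$. It is determined by $U_0,\dots,U_i$ and the labels outside $U_i$. Let *run $i$* be the execution with oracle $\mathcal O_i$ and with queries answered from $y$.

*A good event.* Let $G$ be the event that:

1. the true execution outputs $y$;
2. $y$ has more than $D$ ones in $U_L$;
3. for each $i<L$, every call of run $i$ with more than $D$ ones in $U_i$ has at least $D/2$ ones in $V_i$.

The count in item 2 is binomial with mean $np2^{-bL}\ge d2^{\lambda/4}$, so item 2 fails with probability $o(1)$.

Given $U_0,\dots,U_i$, run $i$ is independent of $U_{i+1}$. If a call violates item 3, more than half of its first $D$ ones in $U_i$ fall in $U_{i+1}$. This has probability at most $2^{D-bD/2}\le2^{-4ad}$. Since $T\le2^{ad}$, item 3 fails with probability at most $LT2^{-4ad}=o(1)$.

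Thus $\mathbb P(G)\ge1/2$. Fix the sets $U_i$ and the algorithm's coins so that $G$, now viewed as a set of label vectors, has $\mu(G)\ge1/2$.

*Each layer forces new positives.* Let $y\in G$. By items 1 and 2, the last call is answered from layer $L$. So for each $i<L$ there is a first call $\rho_i$ answered from a layer above $i$. Let $\theta_i$ be its index. Then $\theta_0\le\dots\le\theta_{L-1}$.

All calls before $\theta_i$ are answered as by $\mathcal O_i$, so $\rho_i$ also occurs in run $i$. Hypotheses in layers above $i$ equal $y$ outside $U_{i+1}$, so $\rho_i$ agrees with $y$ there. As no hypothesis of layer $i$ is consistent with $\rho_i$, the call has more than $D$ ones in $U_i$. By item 3, it has at least $D/2$ ones in $V_i$, and these are ones of $y$. Let $Z_i$ consist of the first $D/2$ of them.

*Encoding.* Put $Z=\bigcup_iZ_i$ and $K=|Z|=LD/2$. Let $y'$ be $y$ with the labels in $Z$ changed to 0. Then

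$$\mu(y)=\Big(\frac p{1-p}\Big)^K\mu(y')\le(2p)^K\mu(y').$$

Suppose the algorithm asks $m$ histogram queries. We claim that $y$ is determined by $y'$, the indices $\theta_i$, and the numbers $|S\cap Z|$ for the successive pools $S$.

To see this, replay the execution. The answer to a pool $S$ is its count in $y'$ plus $|S\cap Z|$. Suppose we know $y$ outside $U_i$, which is vacuous for $i=0$. We can then answer every call before $\theta_i$ using $\mathcal O_i$, and so we learn $\rho_i$ and $Z_i$. Together with $y'$, this gives $y$ on $V_i$, and hence outside $U_{i+1}$. Finally, $y=y'$ on $U_L$. This proves the claim.

Each $y'$ therefore comes from at most $T^L(K+1)^m$ vectors in $G$. Summing over $y'$ gives

$$\tfrac12\le(2p)^K\,T^L\,(K+1)^m.$$

We have $\frac D2\log\frac1{2p}\ge d\lambda/110$ and $\log T\le ad\le d\lambda/200$. Hence

$$m\log(K+1)\ge Ld\lambda/250-1.$$

Since $K\le d^2$ and $L=\Omega(\lambda/a)$, the first bound follows. For binary queries, record the answers themselves, which replaces $(K+1)^m$ by $2^m$. ■

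**Corollary 4** *With a consistency oracle, coming within a constant factor of Proposition 1 takes $(n/d)^{\Omega(d)}$ calls.*

**Proof.** Theorem 3 forces $a=\Omega(\lambda)$. ■

### 2.2 Learning-based Query with Agnostic ERM

A weighted call can reach the last layer above simply by maximizing the number of ones. We therefore need different layers, and the resulting bound depends on the number of rounds.

**Theorem 5 (Converse Bound with a Weighted ERM Oracle)** *There is a constant $c>0$ with the following property. An algorithm with $r$ rounds and at most $T$ weighted ERM calls, where $n\le T\le(n/d)^{cd/r}$, needs*

$$\Omega\Big(\frac{d\lambda^2}{r\log n}\Big)\ \text{ histogram queries,}\qquad\text{or}\qquad \Omega\Big(\frac{d\lambda^2}{r}\Big)\ \text{ binary queries.}$$

**Proof.** A histogram query can be replaced by $\lceil\log(n+1)\rceil$ binary queries in the same round. So consider an algorithm with $B$ binary queries. By Proposition 1, we may assume $r\le\lambda/4$. Set

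$$J=2r,\quad \ell=\lfloor\lambda/(2J)\rfloor,\quad L=J\ell\in[\lambda/4,\lambda/2],$$

$$W=d\lambda/400,\quad \delta=2^{-W/(2J)},\quad \varepsilon_j=\delta^{2(J+1-j)}\quad(1\le j\le J+1).$$

Append the call $w=2\hat y-\mathbf 1$, where $\hat y$ is the output, and count it in $T$. For small enough $c$, we have $n\le T$ and $T+1\le\delta^{-1/100}$.

For $S\subseteq[n]$, define the tail probability

$$\pi_S(w,z)=\mathbb P_{g\sim\mu}\Big\{\sum_{i\in S}w_ig_i\ge\sum_{i\in S}w_iz_i\Big\}.$$

Note that $\pi_\emptyset=1$. For fixed $w$ and disjoint $S,S'$,

$$\mathbb P_{z\sim\mu}\{\pi_S(w,z)\le\gamma\}\le\gamma\quad\text{for all }\gamma\ge0,\tag{1}$$

$$\pi_{S\cup S'}(w,z)\ge\pi_S(w,z)\,\pi_{S'}(w,z).\tag{2}$$

The first is the usual property of a $p$-value, and the second follows from independence.

*The instance.* Halve $[n]$ repeatedly, as evenly as possible, to obtain a binary tree of subsets of depth $L$. Let $\mathcal R$ consist of its nodes and the empty set, so $|\mathcal R|\le n$. Draw independently:

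- labels $y\sim\mu$;
- a uniform root-to-leaf path $P_0\supset\dots\supset P_L$;
- for each $j\le J$, a uniform depth $\tau_j\in I_j=\{(j-1)\ell,\dots,j\ell-1\}$;
- for each $j\le J$, a list $\mathcal G_j$ of $\lceil n^3/\varepsilon_j\rceil\le2^{2W}$ independent samples from $\mu$.

Put $U_j=P_{\tau_j}$. Layer $j$ consists of the vectors that equal $y$ outside $U_j$ and equal some $g\in\mathcal G_j$ on $U_j$. Layer $J+1$ is $\{y\}$, with $U_{J+1}=\emptyset$. The oracle breaks ties by lowest layer, then lexicographically. Let $\mathcal O_j$ be its restriction to layers $1,\dots,j$.

Halfspaces cut out at most $2^{n^2}$ subsets of the cube. The list $\mathcal G_j$ misses a given set of measure at least $\varepsilon_j$ with probability at most $e^{-n^3}$. So with probability $1-o(1)$, each $\mathcal G_j$ meets every halfspace of measure at least $\varepsilon_j$.

Next let $u=\lceil d/10\rceil$. A sample from $\mu$ has at least $u/2$ ones on a given $u$-set with probability at most $2^up^{u/2}\le2^{-4W}$. Shattering that set requires at least $2^{u-1}\ge u$ such samples. Thus $\mathcal G_j$ shatters some $u$-set with probability at most $(n2^{-2W})^u\le1/n$. By Lemma 2, the class has VC dimension less than $d$ with probability $1-o(1)$.

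*Step 1: a simulation in stages.* Say that $w$ *exposes* a node $S$ if $\pi_{S\setminus R}(w,y)\le\delta$ for some $R\in\mathcal R$. Simulate the algorithm with true query answers, starting in stage $j=1$. On a call $w$, increase $j$ for as long as $j\le J$ and $w$ exposes $U_j$. If $j=J+1$, stop. Otherwise answer the call by $\mathcal O_j$.

We show that, with probability $1-o(1)$, all these answers agree with the true oracle. Suppose the lists have the halfspace property and a call $w$ answered in stage $j$ disagrees. Then some $h$ in a layer $k>j$ strictly beats all of layer $j$. Both layers equal $y$ outside $U_j$, so the halfspace defining $\pi_{U_j}(w,h)$ misses $\mathcal G_j$. Hence $\pi_{U_j}(w,h)<\varepsilon_j$.

Now $h=y$ on $U_j\setminus U_k$, and $w$ does not expose $U_j$. So (2) gives

$$\pi_{U_k}(w,h)<\varepsilon_j/\delta\le\delta\varepsilon_k.$$

This is impossible for $k=J+1$. For $k\le J$, it means that some $g\in\mathcal G_k$ has $\pi_{U_k}(w,g)<\delta\varepsilon_k$. The list $\mathcal G_k$ is independent of $U_k$ and the calls answered in stages below $k$, taken together. By (1) and a union bound, such a $k$, $w$ and $g$ exist with probability at most $2JTn^3\delta=o(1)$.

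If the output is correct, the last call exposes every node $S$, because

$$\pi_S(2y-\mathbf 1,y)\le e^{-p|S|},\qquad p|S|\ge d2^{\lambda/4-1}\ge W.$$

Hence the simulation reaches stage $J+1$ with probability at least $1/2$.

Call a stage *idle* if it is entered and left with no query round in between. When stage $J+1$ is reached, at least $J-r=r$ stages are idle. Therefore

$$\sum_{j=1}^J\mathbb P\{\text{stage $j$ is idle}\}\ge r/2.\tag{3}$$

*Step 2: idle stages require information at many depths.* For $t\in I_j$, define a set $\mathcal W_t$ of at most $T$ calls. It is empty if stage $j$ is never entered. Otherwise, resume the algorithm from the moment it enters stage $j$. Answer all calls by $\mathcal O_j$ with $P_t$ in place of $U_j$, and halt just before the next query round or at termination. Let $\mathcal W_t$ contain these calls, including the one pending on entry, if any.

Let $X_t$ indicate that some call in $\mathcal W_t$ exposes $P_t$. If stage $j$ is idle, then $X_{\tau_j}=1$. Moreover, $\mathcal W_t$ and $X_t$ depend only on the coins, the lists, $y$, $\tau_1,\dots,\tau_{j-1}$ and $P_0,\dots,P_t$. They do not depend on $\tau_j$ or on which child of $P_t$ is $P_{t+1}$. So (3) gives

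$$\sum_{t<L}\mathbb EX_t\ge\ell r/2=L/4.$$

Put $V_t=P_t\setminus P_{t+1}$. Let $Y_t$ indicate that $\pi_{V_t\setminus R}(w,y)\le\sqrt\delta$ for some $w\in\mathcal W_t$ and $R\in\mathcal R$. If $X_t=1$, then by (2) at least one child of $P_t$ has this property. Since $V_t$ is a uniformly random child,

$$\mathbb E\sum_{t<L}Y_t\ge L/8.\tag{4}$$

*Step 3: the answers cannot serve so many depths.* Fix all randomness except $y$. Let the *record* consist of the $B$ query answers, padded if necessary, and the index of the call at which each stage $2,\dots,J$ is entered, or "never". There are at most $2^B(T+1)^J$ possible records.

Given the record, $\mathcal W_t$ can be computed by replay from the labels outside $P_t$, because every oracle involved depends only on those labels. For any fixed record $\alpha$, correct or not, this replay defines a set $\mathcal W_t(\alpha)$ and an indicator $Y_t(\alpha)$.

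The indicator $Y_t(\alpha)$ depends only on the labels outside $P_{t+1}$. Conditioned on the labels outside $P_t$, inequality (1) shows that it is 1 with probability at most

$$Tn\sqrt\delta\le\eta:=\delta^{0.48}.$$

Successive conditioning gives $\mathbb E\,\eta^{-\sum_tY_t(\alpha)}\le2^L$. Summing over records and averaging over the fixed randomness,

$$\mathbb E\,\eta^{-\sum_tY_t}\le2^{B+L}(T+1)^J.$$

Jensen's inequality and (4) now yield

$$0.06\,L\log(1/\delta)\le B+L+J\log(T+1)\le B+0.02\,L\log(1/\delta).$$

Thus $B\ge0.04\,L\log(1/\delta)=\Omega(d\lambda^2/r)$. ■

### 2.3 Non-adaptive Learning-based Query

We now match the converse bounds in one round. Histogram queries are linear, so the decoder can subtract a hypothesis after the answers have arrived. All the learning can therefore take place during decoding.

The residual has entries in $\{0,\pm1\}$, so we need a sparse decoder for signed vectors. Efficient non-adaptive designs for unsigned vectors appear in [5, 6]. The following lemma combines Reed–Solomon decoding with Lindström's detecting matrices, in the Fourier form used by Bshouty [7].

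**Lemma 6** *For large $k\le n$, there is an efficiently samplable binary matrix $\mathbf Q$ with $O\big(\frac{k}{\log k}\log\frac{n\log k}{k}\big)$ rows and the following property. Any fixed $e\in\{0,\pm1\}^n$ with at most $k$ nonzero entries is recovered from $\mathbf Qe$ in polynomial time, with probability at least $1-k^{-2}$.*

**Proof.** Let $q=\lfloor\log(k/\log k)\rfloor$. Randomly partition the items into nearly equal blocks, indexed by the sets $A\subseteq[q]$ with $|A|\ge q/2$. There are between $2^{q-1}$ and $2^q$ blocks, so the largest block size $b$ satisfies $\log k\le b\le8(n/k)\log k$.

Put $t=\lceil48\log k\rceil$. A given block has $t$ or more nonzero entries with probability at most $\binom kt(b/n)^t\le2^{-t}$. So with probability at least $1-k^{-2}$, no block does. Assume this event.

Take a prime $P\in(b,2b]$, and give position $v\in[b]$ of each block the weight

$$c_v=\sum_{j=0}^{2t-1}(v^j\bmod P)\,(2tP+1)^j.$$

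For one block, the balanced digits of $\sum_vc_ve_v$ in base $2tP+1$ are the integers $\sum_v(v^j\bmod P)e_v\in[-tP,tP]$. Modulo $P$, they are $2t$ Reed–Solomon syndromes, from which the Berlekamp–Massey algorithm recovers the block. It remains to obtain these weighted sums from pools.

Write each $c_v$ in base $\beta=2^{\lceil q/2\rceil-1}$. It has $O(t\log b)$ bits and hence $O(\log b)$ digits. For each block $A$ and each digit value $z<\beta$, fix a family $\mathcal F_{A,z}$ of exactly $z$ even-sized subsets of $A$. This is possible because $2^{|A|-1}\ge\beta$.

Create a pool for each digit position $j$ and each $U\subseteq[q]$. It contains position $v$ of block $A$ exactly when $U\cap A\in\mathcal F_{A,z}$, where $z$ is digit $j$ of $c_v$. This gives $O(2^q\log b)$ pools. Let $N_{j,U}$ be the sum of $e$ over the pool, and consider

$$\sum_{U\subseteq A}(-1)^{|U|}N_{j,U}.$$

An item of block $A$ has its $j$-th digit as coefficient. An item of a block $A'\not\supseteq A$ has coefficient 0, as one sees by toggling an element of $A\setminus A'$ in $U$.

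Process the blocks in decreasing order of $|A|$. The blocks $A'\supsetneq A$ are then already known, and their contributions can be subtracted. Combining the digit positions gives the weighted sum for block $A$. ■

We also use Hanneke's optimal learner [8]. Given $s$ independent realizable examples, it takes a majority vote of consistent hypotheses on polynomially many explicit subsamples. With probability at least $1-\delta$, its error is $O((d+\log(1/\delta))/s)$, for any consistency oracle. Fix an integer $k=\Theta(d)$ such that its error is at most $k/s$ with probability at least $1-e^{-d}$.

**Algorithm 1** Non-adaptive Query with Learning at the Decoder

> **Input:** $n$, $k$, and a consistency oracle.
> **Output:** The labels $y$.
>
> 1. Set $\ell=\lceil\log(n/k)\rceil$ and $s_i=2^ik$. Draw $z_1,\dots,z_{s_\ell}$ independently and uniformly from $[n]$.
> 2. Set $S_i=\{z_1,\dots,z_{s_i}\}$ for $0\le i\le\ell$, and $S_{\ell+1}=[n]$.
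> 3. Draw independent matrices $\mathbf Q_0,\dots,\mathbf Q_{\ell+1}$ from Lemma 6 with sparsity $2k$. In one round, query all $\mathbf Q_i(y\mathbf 1_{S_i})$, where the product $y\mathbf 1_{S_i}$ is entrywise.
> 4. Set $g_0=0$. For $i=0,\dots,\ell+1$:
>    - If $i\ge1$, train the learner on $z_1,\dots,z_{s_{i-1}}$ with their decoded labels. Overwrite its predictions on $S_{i-1}$ by those labels, and call the result $g_i$.
>    - Subtract $\mathbf Q_i(g_i\mathbf 1_{S_i})$ from the stored answers and decode $e_i=(y-g_i)\mathbf 1_{S_i}$. This gives $y$ on $S_i$.

**Theorem 7 (Achievability)** *Algorithm 1 asks $O(d\lambda^2/\log d)$ non-adaptive histogram queries, whose distribution depends only on $n$ and $d$. Given a consistency oracle, it runs in polynomial time and recovers any fixed $y\in\mathcal H$ with probability $1-O(1/d)$.*

**Proof.** There are $O(\lambda)$ levels. Since $\log n\le n/d$, each uses $O(d\lambda/\log d)$ queries.

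For the analysis, define every $g_i$ using the true labels. Then $e_i$ is independent of $\mathbf Q_i$, and $e_0$ has at most $k$ nonzero entries. For $i\ge1$, except with probability $e^{-d}$, the hypothesis $g_i$ errs on at most a $k/s_{i-1}$ fraction of $[n]$. Assume this bound.

If $i\le\ell$, the nonzero entries of $e_i$ come from $s_{i-1}$ fresh draws. By the Chernoff bound, there are more than $2k$ of them with probability at most $e^{-k/3}$. If $i=\ell+1$, there are at most $nk/s_\ell\le k$.

Each level thus fails with probability at most $e^{-d}+e^{-k/3}+(2k)^{-2}$. The total is $O(1/d)$ because $\lambda\le d$. If no level fails, induction shows that the decoder uses the true labels throughout. ■

**Corollary 8 (Computational Bound with a Consistency Oracle)** *With polynomially many consistency calls, the query complexity is $\Theta(d\lambda^2/\log d)$ for histogram queries and $\Theta(d\lambda^2)$ for binary queries, with or without adaptivity. For adaptive group testing it is $\Theta(d\lambda^2)$.*

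**Proof.** As $d\ge\log n$, Theorem 3 applies with $a=O(1)$ and gives all the lower bounds. Theorem 7 gives the upper bound for histogram queries.

The entries of $\mathbf Q_ie_i$ lie in $[-2k,2k]$, so the decoder only needs each count modulo $4k+1$. This takes $O(\log d)$ binary queries per count.

For group testing, work through the levels adaptively. At level $i$, search for ones in $S_i\cap g_i^{-1}(0)$ and for zeros in $S_i\cap g_i^{-1}(1)$, as in [1]. Splitting each set into $k$ parts and using binary search finds the at most $2k$ mistakes with $O(k\lambda)$ tests. ■

For comparison, the adaptive bound stated in [1] is $O(d\log^3n)$ for its best number of rounds. Corollary 8 also shows that, when $d\le n^{1-\Omega(1)}$, the $O(d\log n)$ bound of [2] cannot be attained with polynomially many consistency calls.

**Corollary 9 (Computational Bound with a Weighted ERM Oracle)** *With polynomially many weighted ERM calls and any fixed number of rounds, the query complexity is $\Theta(d\lambda^2/\log n)$ for histogram queries and $\Theta(d\lambda^2)$ for binary queries.*

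**Proof.** Theorem 5 gives the lower bounds, since $d\lambda/\log n\to\infty$. Corollary 8 gives the upper bound for binary queries, and for histogram queries when $d\ge\sqrt n$. For $d<\sqrt n$, it suffices to use $O(d\lambda)$ histogram queries. We use the known iterative projection method [9].

Let $\mathbf A$ be an $m\times n$ matrix of independent uniform signs. Then $\mathbf Ay$ is obtained from $m+1$ non-adaptive histogram queries. The Johnson–Lindenstrauss inequality, polarization and a union bound show that some $m=O(\log(2|\mathcal H|))=O(d\lambda)$, and any larger $m$, gives with probability at least $2/3$

$$|\langle u,(I-\mathbf A^\top\mathbf A/m)v\rangle|\le\tfrac14\|u\|\|v\|\qquad\text{for all }u,v\in\mathcal H-y.$$

Given $h\in\mathcal H$, put $z=h+\mathbf A^\top(\mathbf Ay-\mathbf Ah)/m$. The call $2z-\mathbf 1$ returns a point $h'\in\mathcal H$ nearest to $z$. Since $\|h'-z\|\le\|y-z\|$,

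$$\|h'-y\|^2\le2\langle h'-y,z-y\rangle\le\tfrac12\|h'-y\|\,\|h-y\|.$$

The distance to $y$ halves at each step, so it is zero after $O(\log n)$ steps. ■

### 2.4 Learning-based Query without Oracles

Finally, we consider explicit classes. Let $\mathcal H_s$ be a class of functions on $\{0,1\}^s$ with representations of size $\mathrm{poly}(s)$. A recovery algorithm now receives arbitrary points $x_1,\dots,x_n$ and runs in time $\mathrm{poly}(s,n)$.

**Theorem 10 (Efficient Recovery and PAC Learning)** *The following are equivalent, for large $s$.*

1. *$(\mathcal H_s)$ is PAC learnable in polynomial time, under all distributions, with circuits as hypotheses.*
2. *For all $n\le2^s$, the labels can be recovered in polynomial time from $\mathrm{poly}(s)$ non-adaptive histogram queries chosen independently of the $x_i$.*
3. *For some polynomial $n=n(s)\ge4$, the labels can be recovered in polynomial time from at most $n/(2\log(n+1))$ adaptive histogram queries.*

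**Proof.** Assume 1. Boosting [10] gives a polynomial-time algorithm that, with probability at least $1-2^{-s}$, fits any realizable sample by a circuit of $K=\mathrm{poly}(s)$ bits. The size is independent of the sample length because there are at most $2^s$ distinct points. Let $k=K+s+1$. By a union bound, with probability at least $1-2^{-s}$, every such circuit consistent with $m$ random examples has error at most $k/m$.

If $n<2k$, query every item. Otherwise use this learner in Algorithm 1. There are $O(s)$ levels, each failing with probability $O(s^{-2})$. This gives 2. Taking $n$ to be a large enough polynomial then gives 3.

Assume 3. We use the known reduction from learning to refutation [11]. Given $n$ labeled examples, simulate the algorithm and accept if it outputs their labels. True labels are accepted with probability at least $2/3$. Uniformly random labels are accepted with probability at most $2^{-n/2}<1/3$, since there are at most $2^{n/2}$ answer sequences.

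To predict the label of a test point, place it at a uniformly random position among $n-1$ fresh examples. Keep the true labels before it, and give it and all later points random labels. Predict its assigned label if the test accepts, and the opposite label otherwise. The differences between consecutive acceptance probabilities telescope, so the prediction is correct with probability at least $1/2+1/(3n)$. This holds for every distribution, and boosting gives 1. ■

**Remark 11** *Theorems 3 and 5 concern algorithms that access an arbitrary class through an oracle. A particular class may admit an efficient algorithm with fewer queries. For a weighted ERM oracle with unboundedly many rounds, we have not determined the query complexity. All our results assume realizable labels.*
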